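\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\alg}{\textsc{Local-MW}}

\title{Optimal Regret in Unknown Games with Mat\'ern Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a player with $K$ actions who faces adaptive opponents for $T$ rounds, does not know her reward function, and sees a noisy reward and the opponents' actions after each round. The \textsc{GP-MW} algorithm of Sessa et al.\ has regret $\mathcal{O}(\sqrt{T\log K}+\gamma_T\sqrt T)$, which is often vacuous for the Mat\'ern-$\nu$ kernel. Recent adversarial kernel bandit algorithms attain $\Ot(T^{(\nu+d)/(2\nu+d)}\sqrt{\log K})$ for $d$-dimensional actions, without looking at the opponents. We improve on both bounds and determine the minimax regret of Mat\'ern games, up to logarithmic factors, jointly in $T$, $K$ and the noise level. Our algorithm \alg{} has regret $\Ot(\sqrt{T\log K})$ when $\nu\ge d/2$ and the noise is small, whatever the dimension of the opponents' actions. No algorithm that ignores these actions can achieve this. With constant noise, the factor $\sqrt{\log K}$ on the bandit term falls to $(\log K)^{(2\nu-d)_+/(4\nu+2d)}$, and stops growing beyond an explicit threshold. We also obtain the minimax switching regret and, for rough kernels, the minimax swap regret.
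\end{abstract}

\section{Introduction}

Drivers who share a road network and firms that share a market play the same game many times, usually without knowing its payoffs. Each of them learns from her own rewards, and is judged by her \emph{regret} against the best action in hindsight.

Sessa, Bogunovic, Kamgarpour and Krause \cite{sessa} observed that such a player can often see what the others did. When the reward function has bounded norm in a reproducing kernel Hilbert space (RKHS), their \textsc{GP-MW} algorithm turns this information into the regret bound $\mathcal{O}(\sqrt{T\log K}+\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. The first term is paid even in a known game, and the second is the cost of learning the game. For polynomial and squared exponential kernels $\gamma_T$ is polylogarithmic, so only logarithmic factors are at stake. For the third family considered in \cite{sessa}, the Mat\'ern kernels, the bound is vacuous once the joint action has dimension $2\nu$ or more.

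In this paper, we find the optimal cost of learning a Mat\'ern game. The main observation is that the opponents select slices of \emph{one} function, and these slices share a single norm budget. Only a few of them can be rough, and a player who sees her opponents can tell which ones occur often enough to matter.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{ll}
\toprule
\textbf{Algorithm} & \textbf{Regret, up to logarithms in $T$}\\
\midrule
\textsc{GP-MW} \cite{sessa} & $\sqrt{T\log K}+T^{\frac12+\frac{d+m}{2\nu+d+m}}$\\
Kernelized \textsc{Exp3} \cite{iwazaki,zhang} & $T^{\frac{\nu+d}{2\nu+d}}\sqrt{\log K}$ \quad (pseudo-regret, plain games, $\sigma=0$)\\
\alg{} [this paper] & $\sqrt{T\log K}+T^{1-\frac\nu d}+\sigma^{\frac{2\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}\min\{\log K,M_*\}^{\frac{(2\nu-d)_+}{4\nu+2d}}$\\
\bottomrule
\end{tabular}
\caption{Regret in Mat\'ern-$\nu$ games with noise level $\sigma$. The player controls $d$ coordinates, her opponents control $m$, and $M_*=(T/\sigma^2)^{m/(2\nu+2m+d)}$. Plain games are defined in Section~\ref{sec:problem}. Theorem~\ref{thm:lower} matches the last row.}
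\label{tab}
\end{table}

\paragraph{Related Work.}
With full information, \textsc{Hedge} \cite{freund} has regret $\mathcal O(\sqrt{T\log K})$, while with bandit feedback \textsc{Exp3} \cite{exp3} loses a factor $\sqrt K$. In the model of \cite{sessa}, Li et al.\ \cite{li} save a factor $\sqrt{\gamma_T}$ by passing to a Bayesian analysis. The best frequentist rates that we know come from Iwazaki \cite{iwazaki} and Zhang, Qiu, Scarlett and Jamieson \cite{zhang}, who let an adversary pick a new RKHS function in every round. Their rate $T^{(\nu+d)/(2\nu+d)}$ is optimal in that model, even with exact feedback \cite{iwazaki}. It is also optimal for a single player with constant noise \cite{scarlett}. A single player does better when the noise is small \cite{bull,takeno}, but those bounds involve the dimension of the whole input, which in a game includes the opponents' coordinates.

Hu and Simchi-Levi \cite{hu} determine the minimax exponent of $T$ for reinforcement learning with Sobolev kernels, where the state is seen \emph{before} acting. They use the principle that errors need only be small on average over states, though uniformly over actions. Their answer involves the bandit exponent in the action dimension and a bandit exponent with modified smoothness. Our Lemma~\ref{lem:approx} expresses the same principle, and at constant noise the two extremes of our bound (small and very large $K$) have these two forms. We claim no novelty for those two exponents. Our contribution is the optimal dependence on $K$ and $\sigma$ against adaptive opponents whose actions are seen only \emph{after} acting.

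We use several known tools. These are local models on a partition \cite{slivkins,janz,liu}, one data set per accuracy level \cite{auer}, importance weighting of a regression residual \cite{dudik}, and a variance bonus for high-probability bounds \cite{exp3,bartlett}. Our lower bounds adapt the bump functions of \cite{bull,scarlett}.

\paragraph{Contributions.}
We propose \alg{} and prove the high-probability bound in Table~\ref{tab}, together with a matching lower bound. The gain over \cite{sessa} in the cost of learning is always polynomial. The gain over the rate of \cite{iwazaki,zhang} is polynomial when $1/\sigma$ or $\log K$ is polynomial in $T$, and we show that the gain at $\sigma=0$ requires seeing the opponents. With constant noise and polynomial $K$ their rate cannot be lowered. In that case, for $\nu\le d/2$, we attain it against comparators that switch $T^{d/(2\nu+d)}$ times and, if also $\nu<2$, against all swap deviations.

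\section{Problem Formulation}\label{sec:problem}

We follow one player and omit her index. She has an action set $\mathcal A$ of size $K$. In round $t$ she draws $a_t$ from a distribution $p_t$, while her opponents choose a profile $b_t$. They may use the whole past and the reward function $r$, but not the current draw. Her regret is
\[
R(T)=\max_{a\in\mathcal A}\sum_{t=1}^T r(a,b_t)-\sum_{t=1}^T r(a_t,b_t).
\]

\paragraph{Feedback model.}
As in \cite{sessa}, the player then observes $b_t$ and $y_t=r(a_t,b_t)+\xi_t$. Let $\mathcal F_t$ be generated by the first $t-1$ rounds and $b_t$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$, the action $a_t$ has law $p_t$. Given $\mathcal F_t$ and $a_t$, the noise $\xi_t$ is $\sigma$-sub-Gaussian, for a known $\sigma\in[0,1]$.

\paragraph{Regularity assumption on rewards.}
Let $d,m\ge1$ and $D=d+m$. Let $k$ be the Mat\'ern kernel on $[0,1]^D$ with smoothness $\nu>0$ and $k(w,w)=1$. We assume that
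\begin{equation}\label{eq:model}
r(a,b)=f\big(x(a,b),\psi(b)\big),\qquad \|f\|_k\le1,
\end{equation}
where $f$ is unknown and the maps $x(a,b)\in[0,1]^d$ and $\psi(b)\in[0,1]^m$ are known. In particular $|f|\le1$. A general norm bound $B$ and noise level are handled by dividing the rewards by $\max\{B,\sigma\}$.

We call the game \emph{plain} if $x(a,b)=a$. This is the Mat\'ern model of \cite{sessa}, with $\psi$ the identity or an aggregate of the opponents' actions. A general map $x$ lets an action be a contingent plan, such as a schedule or a rule that reacts to the opponents. Then $\log K$ can be polynomial in $T$. Every game of the form \eqref{eq:model} satisfies the RKHS assumption of \cite[Theorem 1]{sessa}, with $k$ composed with $(x,\psi)$. We write
\[
z_t=\psi(b_t),\qquad w_t(a)=(x(a,b_t),z_t),\qquad f_t(a)=f(w_t(a)).
\]

Our bounds use the quantities
\[
v=\frac{\sigma^2}{T},\qquad \kappa=\frac{(2\nu-d)_+}{4\nu+2d},\qquad M_*=v^{-\frac{m}{2\nu+2m+d}},
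\]
and, for $\ell\in[1,\infty]$, the accuracy
\begin{equation}\label{eq:eps}
\eps(\ell)=T^{-1/2}+T^{-\nu/d}+v^{\frac{\nu}{2\nu+d}}\min\{\ell,M_*\}^{\kappa}.
\end{equation}
The last term is zero if $\sigma=0$. If $\nu>d/2$ and $\ell\ge M_*$, it equals $v^{(2\nu+m)/(4\nu+4m+2d)}$.

Throughout, $T,K\ge3$, $\delta\in(0,1)$ and $L=\log(T/\delta)$. Constants, including those hidden in $\lesssim$ and $\mathcal O$, depend only on $\nu,d,m$ and the lengthscale. The notation $\Ot$ also hides powers of $L$.

\section{The \alg{} Algorithm}\label{sec:alg}

Like \textsc{GP-MW}, our algorithm feeds estimated rewards to a multiplicative weights update. The difference lies in the estimates. They need not be upper confidence bounds in every round, but their total shortfall is small.

Set $\ell=\log K$, $\eps=\eps(\ell)$ and
\begin{equation}\label{eq:params}
\beta=c_1\sqrt L,\qquad \eta=\frac{\ell}{\sqrt{T\ell}+T\eps},
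\end{equation}
where $c_1\ge2$ is the constant of Lemma~\ref{lem:conf}. We assume $\eps<1$ and $\ell\le T$, since otherwise Theorem~\ref{thm:main} follows from $R(T)\le2T$.

\paragraph{Local models.}
Let $h_j=2^{-j}$, and let $J$ be the least integer with $h_J^\nu\le\eps$. At each level $j=0,\dots,J$, partition $[0,1]^D$ into dyadic \emph{cubes} and $[0,1]^m$ into dyadic \emph{cells} of side $h_j$. There are $h_j^{-d}$ cubes above each cell. Let $q$ be the number of monomials in $D$ variables of degree less than $\nu+D/2$. For $w$ in a cube $Q$, let $\varphi_Q(w)\in\mathbb R^q$ list these monomials, evaluated after rescaling $Q$ to the unit cube, and divided by $\sqrt q$. Thus $\|\varphi_Q(w)\|_2\le1$.

Let $\mathcal U=\{\eps,2\eps,4\eps,\dots\}\cap(0,1]$. For each cube $Q$ and accuracy $u\in\mathcal U$ we keep an initially empty set of rounds $\mathcal D_{Q,u}$. Writing $\varphi_t=\varphi_Q(w_t(a_t))$, we define
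\[
V_{Q,u}=\frac1TI+\sum_{t\in\mathcal D_{Q,u}}\varphi_t\varphi_t^\top,\qquad
\hat\theta_{Q,u}=V_{Q,u}^{-1}\sum_{t\in\mathcal D_{Q,u}}\varphi_ty_t,\qquad N_u=1+\frac{\sigma^2}{u^2}.
\]
The pair $(Q,u)$ \emph{covers} a point $w\in Q$ if $\varphi_Q(w)^\top V_{Q,u}^{-1}\varphi_Q(w)\le1/N_u$.

\paragraph{Choosing the resolution.}
Let $C_{j,t}$ be the level-$j$ cell containing $z_t$, and let $n_{j,t}$ be the number of points among $z_1,\dots,z_t$ in that cell. Define
\begin{equation}\label{eq:tau}
\tau_{j,t}=\frac{n_{j,t}\,h_j^{2\nu}}{T\eps},\qquad j_t(u)=\min\{j:\tau_{j,t}\le u\}.
\end{equation}
The minimum exists because $\tau_{J,t}\le\eps$. The algorithm acts as if $\tau_{j,t}$ bounded the approximation error above $C_{j,t}$. It therefore refines a cell as the opponents return to it.

For an action $a$, let $u_t(a)$ be the least $u\in\mathcal U$ such that $(Q,u)$ covers $w_t(a)$, where $Q$ is the level-$j_t(u)$ cube containing $w_t(a)$. Let $\mu_t(a)$ be the corresponding prediction $\varphi_Q(w_t(a))^\top\hat\theta_{Q,u}$, clipped to $[-1,1]$. If there is no such $u$, set $u_t(a)=1$ and $\mu_t(a)=0$. Only rewards from earlier rounds are used here.

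\paragraph{Rare rounds.}
When $\log K$ is moderate, it is wasteful to learn $f$ accurately above every cell. We call the parameters \emph{intermediate} if $\nu>d/2$, $\sigma>0$ and $\ell<M_*$. In that case, let $j_*$ be the least $j\ge0$ with $h_j^{2\nu}\le\ell\eps^2$, and call round $t$ \emph{rare} if $j_t(\eps)\le j_*$. Such a round lies in a cell that has seldom been visited. For other parameters no round is rare. An action is \emph{eligible} in round $t$ if the round is rare and $u_t(a)\le\sigma$.

For eligible actions we estimate $f_t-\mu_t$ by importance weighting. Put $\Gamma=4(q+1)\beta\sigma$. In a rare round, do the following for each cube $Q$ of level $j_t(\eps)$ above $z_t$. Let $G$ be the set of eligible actions with $w_t(a)\in Q$, and let $\Phi(a)=(\varphi_Q(w_t(a)),\mu_t(a))\in\mathbb R^{q+1}$. While $p_t(G)\ge\eta\Gamma$:
\begin{enumerate}
\item Find the set $G^\circ$ of all $a\in G$ that admit weights $|W_t(a,a')|\le2(q+1)$ with
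\begin{equation}\label{eq:weights}
\Phi(a)=\sum_{a'\in G}\frac{p_t(a')}{p_t(G)}\,W_t(a,a')\,\Phi(a').
\end{equation}
\item \emph{Assign} each $a\in G^\circ$ such weights and the \emph{pool} $G_t(a)=G$. Replace $G$ by $G\setminus G^\circ$.
\end{enumerate}
Step 1 consists of linear feasibility problems. By Lemma~\ref{lem:weights}, each pass at least halves $p_t(G)$.

Let $\rho_t$ be $y_t-\mu_t(a_t)$ clipped to $[-2\beta\sigma,2\beta\sigma]$. For an assigned action with pool $G$, set
\begin{equation}\label{eq:assigned}
g_t(a)=\mu_t(a),\qquad Z_t(a)=\frac{\mathbf 1\{a_t\in G\}}{p_t(G)}W_t(a,a_t)\rho_t,\qquad s_t(a)=\frac{\Gamma^2}{p_t(G)}.
\end{equation}
For every other action, set
\begin{equation}\label{eq:unassigned}
g_t(a)=\min\{1,\mu_t(a)+\beta u_t(a)\},\qquad Z_t(a)=s_t(a)=0.
\end{equation}

\begin{algorithm}[t]
\caption{The \alg{} algorithm}
\textbf{Input:} Actions $\mathcal A$, maps $x,\psi$, parameters $\nu,\sigma,T,\delta$
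\begin{algorithmic}[1]
\State Let $p_1$ be uniform and all sets $\mathcal D_{Q,u}$ empty.
\For{$t=1,\dots,T$}
\State Draw $a_t\sim p_t$. Observe $y_t$ and $b_t$.
\State Compute $\mu_t(a)$ and $u_t(a)$ for all $a$. If the round is rare, form the pools.
\State Set $\hat r_t=g_t+Z_t+\eta s_t$, using \eqref{eq:assigned} and \eqref{eq:unassigned}.
\State Set $p_{t+1}(a)\propto p_t(a)\exp(\eta\hat r_t(a))$.
\State Add $t$ to every $\mathcal D_{Q,u}$ such that $w_t(a_t)\in Q$ and $(Q,u)$ does not cover $w_t(a_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

We now state the main result. All proofs are in the supplementary material.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model}. Against any adaptive opponents, with probability at least $1-\delta$, \alg{} satisfies
\[
R(T)\le8\sqrt{T\log K}+\mathcal O\Big(L^{7/2}\Big[\sqrt T+T^{1-\frac\nu d}+\sigma^{\frac{2\nu}{2\nu+d}}\,T^{\frac{\nu+d}{2\nu+d}}\min\{\log K,M_*\}^{\kappa}\Big]\Big).
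\]
\end{theorem}

The bracket equals $T\eps$. The proof has three parts. First, the shared norm budget implies that the true approximation errors exceed the tolerances \eqref{eq:tau} by only $\Ot(T\eps)$ in total. Second, few cells can be visited often, which bounds the widths $u_t(a_t)$ paid for actions that are not eligible. Third, the importance-weighted residuals have size $\Ot(\sigma)$, so their variance vanishes with the noise. Including $\mu_t$ among the features $\Phi$ keeps their bias small, even though $\mu_t$ is not a polynomial on $Q$.

Three cases make the bound explicit.
\begin{itemize}
\item If $\nu\ge d/2$ and $\sigma\le T^{-d/(4\nu)}$, then $R(T)=\Ot(\sqrt{T\log K})$ for every $m$. For example, with $d=1$, $\nu=1/2$ and exact feedback, the exponent falls from the $3/4$ of \cite{iwazaki,zhang} to $1/2$.
\item If $\nu\le d/2$, then $R(T)\le8\sqrt{T\log K}+\Ot(T^{(\nu+d)/(2\nu+d)})$. The rate of the second term depends on neither $K$ nor $m$.
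\item If $\nu>d/2$, the second term is $\Ot(T^{1-(2\nu+m)/(4\nu+4m+2d)})$ for every $K$. This exponent is below $3/4$ for every $m$.
\end{itemize}
The kernel enters the proof only through a Sobolev norm. Hence the bound extends, up to constants, to every kernel whose RKHS embeds continuously in $H^{\nu+D/2}([0,1]^D)$.

\subsection*{The case of continuous action sets}

Consider a plain game with $\mathcal A=[0,1]^d$. For $1\le S\le T$, let $R_S(T)$ be the regret against the best sequence of actions with at most $S-1$ changes. Thus $R_1(T)=R(T)$.

\begin{corollary}\label{cor:switch}
Running \alg{} on discretized action sequences gives, with probability at least $1-\delta$,
\[
R_S(T)=\Ot\big(\sqrt{TS}+T\eps(S)\big).
\]
\end{corollary}

For $\sigma=1$ and $\nu\le d/2$, up to $T^{d/(2\nu+d)}$ switches leave the rate unchanged. The same rate is attainable for the swap regret
\[
R_{\rm swap}(T)=\sup_{\phi:\mathcal A\to\mathcal A}\sum_{t=1}^T\big(f_t(\phi(a_t))-f_t(a_t)\big),
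\]
which governs convergence to correlated equilibria \cite{blum}.

\begin{corollary}\label{cor:swap}
If $\nu\le d/2$ and $\nu<2$, there is an algorithm with $R_{\rm swap}(T)=\Ot(T^{(\nu+d)/(2\nu+d)})$ with probability at least $1-\delta$.
\end{corollary}

\section{Lower Bounds}

The preceding bounds cannot be improved by more than logarithmic factors, even against opponents who fix their actions in advance.

\begin{theorem}\label{thm:lower}
Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma\in[0,1]$, and let $1\le S\le T$. In the plain game on $[0,1]^d\times[0,1]^m$, for every algorithm there are $f\ge0$ with $\|f\|_k\le1$ and a sequence $z_1,\dots,z_T$ such that
\[
\E R_S(T)\gtrsim\sqrt{TS}+T\eps(S).
\]
Moreover, for every $K\ge(5^dT)^S$ there are maps $x,\psi$ with $K$ actions for which the same lower bound holds for $\E R(T)$.
\end{theorem}

Taking $S=\lfloor\log K/\log(5^dT)\rfloor$ shows that Theorem~\ref{thm:main} is tight up to logarithms in $T$ whenever $5^dT\le K\le e^T$. Corollary~\ref{cor:switch} is tight for all $S$ and $\sigma$. Since $R_{\rm swap}(T)\ge R(T)$, Corollary~\ref{cor:swap} is tight for $\sigma=1$.

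The next result shows that the rate $\sqrt T$ is out of reach for methods that use only their own rewards, such as those of \cite{iwazaki,zhang}. As in the lower bound of \cite{iwazaki}, the opponents imitate noise. Here they do so within one fixed game.

\begin{proposition}\label{prop:hidden}
Let $\sigma=0$ and $\nu'=\nu+m/2$. In the plain game on $[0,1]^d\times[0,1]^m$, every algorithm that does not observe the opponents' actions has
\[
\E R(T)\gtrsim T^{\frac{\nu'+d}{2\nu'+d}}\big/\sqrt{\log T}
\]
for some $f\ge0$ with $\|f\|_k\le1$ and some sequence $z_1,\dots,z_T$.
\end{proposition}

\section{Conclusions}

We have determined, up to logarithmic factors, how the regret in an unknown Mat\'ern game depends on the horizon, the number of actions and the noise level. Unlike the theorem of \cite{sessa}, our result does not cover arbitrary kernels. It also needs a known bound on the noise, its constants may grow exponentially or faster with the dimension, and the algorithm enumerates all $K$ actions. We leave these limitations open, along with the optimal swap regret outside the range of Corollary~\ref{cor:swap}.

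\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:main}}

Put $\bar\nu=\nu+D/2$ and $\Omega=[0,1]^D$. We rely on three known facts.
\begin{itemize}
\item[(F1)] The RKHS of $k$ is the Sobolev space $H^{\bar\nu}(\Omega)$, with an equivalent norm. The spectral density of $k$ is at most a constant times $(1+\|\omega\|^2)^{-\bar\nu}$ (see \cite[Section 2]{kanagawa}).
\item[(F2)] For $F\in H^{\bar\nu}(\Omega)$ there is a polynomial $P$ of degree less than $\bar\nu$ with $\sup_\Omega|F-P|\lesssim|F|_{H^{\bar\nu}(\Omega)}$. This is the Bramble--Hilbert lemma, for integer or fractional order \cite{dupont}, followed by the Sobolev embedding. For integer $\bar\nu$ the squared seminorm is $\sum_{|\alpha|=\bar\nu}\int_\Omega|\partial^\alpha F|^2$. Otherwise it is
\[
\sum_{|\alpha|=\lfloor\bar\nu\rfloor}\int_\Omega\int_\Omega\frac{|\partial^\alpha F(w)-\partial^\alpha F(w')|^2}{\|w-w'\|^{D+2(\bar\nu-\lfloor\bar\nu\rfloor)}}\,dw\,dw'.
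\]
\item[(F3)] Let $X_t\in\mathbb R^q$ be predictable, let $\xi_t$ be conditionally $\sigma$-sub-Gaussian, and let $V_n=\lambda I+\sum_{t\le n}X_tX_t^\top$ with $\lambda>0$. With probability at least $1-\delta'$, for all $n$ \cite[Theorem 1]{abbasi},
\[
\Big\|\sum_{t\le n}X_t\xi_t\Big\|_{V_n^{-1}}^2\le\sigma^2\big(\log\det(V_n/\lambda)+2\log(1/\delta')\big).
\]
\end{itemize}

Since $\eps\ge T^{-1/2}$, both $J+1$ and $|\mathcal U|$ are $\mathcal O(L)$, and the number of pairs $(Q,u)$ is polynomial in $T$. Lemmas~\ref{lem:approx}--\ref{lem:width} hold for any parameter $\ell\in[1,\infty]$ with $\eps=\eps(\ell)<1$, and for any rule that chooses $p_t$.

\subsection{The local estimates}

\begin{lemma}[Shared approximation budget]\label{lem:approx}
There are vectors $\theta_Q$ with $\|\theta_Q\|_2\lesssim1$ such that the errors
\[
e_C=\max_{Q\text{ above }C}\ \sup_{w\in Q}|f(w)-\varphi_Q(w)^\top\theta_Q|
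\]
satisfy $\sum_{C\text{ of level }j}e_C^2\lesssim h_j^{2\nu}$ for every $j$. Moreover, the shortfalls $\Delta_t=\sum_{j=0}^J(e_{C_{j,t}}-\tau_{j,t})_+$ satisfy
\begin{equation}\label{eq:shortfall}
\sum_{t=1}^T\Delta_t\lesssim LT\eps.
\end{equation}
\end{lemma}

\begin{proof}
Rescale a level-$j$ cube $Q$ to $\Omega$. This multiplies the squared seminorm by $h_j^{2\bar\nu-D}=h_j^{2\nu}$. By (F2), some $\theta_Q$ satisfies
\[
\sup_Q|f-\varphi_Q^\top\theta_Q|^2\lesssim h_j^{2\nu}|f|^2_{H^{\bar\nu}(Q)}.
\]
The cubes of one level are disjoint, so $\sum_Q|f|^2_{H^{\bar\nu}(Q)}\le|f|^2_{H^{\bar\nu}(\Omega)}\lesssim1$ by (F1). This gives the bound on $\sum_Ce_C^2$. Each polynomial $\varphi_Q^\top\theta_Q$ is bounded on $Q$ by a constant, so $\|\theta_Q\|_2\lesssim1$ by equivalence of norms in dimension $q$.

Put $\alpha_j=h_j^{2\nu}/(T\eps)$. At the $n$-th visit to a level-$j$ cell $C$, the tolerance is $n\alpha_j$. This cell therefore contributes at most
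\[
\sum_{n\ge1}(e_C-n\alpha_j)_+\le\frac{e_C^2}{2\alpha_j}
\]
to $\sum_t\Delta_t$. Summing over cells gives $\mathcal O(T\eps)$ for each of the $J+1$ levels.
\end{proof}

By the definitions of $j_t(u)$ and $\Delta_t$,
\begin{equation}\label{eq:localerror}
e_{C_{j,t}}\le u+\Delta_t\qquad\text{for }j=j_t(u).
\end{equation}

\begin{lemma}[Confidence up to the shortfall]\label{lem:conf}
At all times $|\mathcal D_{Q,u}|\lesssim LN_u$. If the constant $c_1$ is large enough, then with probability at least $1-\delta/4$,
\begin{equation}\label{eq:conf}
|\mu_t(a)-f_t(a)|\le\beta\,(u_t(a)+\Delta_t)\qquad\text{for all $t$ and $a$.}
\end{equation}
\end{lemma}

\begin{proof}
Fix $(Q,u)$ and drop these subscripts. Each added round multiplies $\det V$ by more than $1+1/N_u\ge e^{1/(2N_u)}$. Also $\det(TV)$ starts at $1$ and never exceeds $(1+T^2)^q$. Hence $|\mathcal D|\le2N_uq\log(1+T^2)$.

Whether round $t$ is added is determined by $\mathcal F_t$ and $a_t$. We can thus apply (F3), with $X_t=\varphi_t$ for added rounds and $X_t=0$ otherwise. By a union bound, with probability at least $1-\delta/4$ we have $\|\sum_{t\in\mathcal D}\varphi_t\xi_t\|_{V^{-1}}\lesssim\sigma\sqrt L$ for all pairs and all times.

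Suppose that $(Q,u)$ covers $w$. Let $\varphi=\varphi_Q(w)$, and let $C$ be the cell below $Q$. Then
\[
\varphi^\top(\hat\theta-\theta_Q)=\sum_{t\in\mathcal D}\varphi^\top V^{-1}\varphi_t\big(f_t(a_t)-\varphi_t^\top\theta_Q\big)+\varphi^\top V^{-1}\sum_{t\in\mathcal D}\varphi_t\xi_t-\frac1T\varphi^\top V^{-1}\theta_Q .
\]
We bound the absolute value of each term by Cauchy--Schwarz. Since $\sum_{t\in\mathcal D}(\varphi^\top V^{-1}\varphi_t)^2\le\varphi^\top V^{-1}\varphi\le1/N_u$, the first is at most $e_C\sqrt{|\mathcal D|/N_u}\lesssim e_C\sqrt L$. The second is $\lesssim\sigma\sqrt{L/N_u}\le u\sqrt L$. The third is at most $\|\theta_Q\|_2/\sqrt T\lesssim u$. Therefore
\[
|\varphi^\top\hat\theta-f(w)|\lesssim\sqrt L\,(e_C+u).
\]
Clipping to $[-1,1]$ does not increase the error, and \eqref{eq:localerror} now gives \eqref{eq:conf}. In the default case $u_t(a)=1$, $\mu_t(a)=0$, it follows from $|f|\le1$.
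\end{proof}

For intermediate parameters, write $h_*=h_{j_*}$. Note that $j_*\le J$ because $\ell\ge1$. We claim that
\begin{equation}\label{eq:key}
v\,\ell\,h_*^{-d}\le2^d\eps^2.
\end{equation}
If $j_*\ge1$, minimality gives $h_*^{-d}\le2^d(\ell\eps^2)^{-d/(2\nu)}$, while \eqref{eq:eps} gives $v\ell^{1-d/(2\nu)}\le\eps^{2+d/\nu}$. Together they give \eqref{eq:key}. If $j_*=0$, then $\ell\eps^2\ge1$ and $\ell<M_*\le v^{-1/2}$, so $v\ell\le1/\ell\le\eps^2$.

Define the \emph{charged width} by $\omega_t(a)=0$ if $a$ is eligible in round $t$, and $\omega_t(a)=u_t(a)$ otherwise.

\begin{lemma}[Sum of widths]\label{lem:width}
On every history, $\sum_{t=1}^T\omega_t(a_t)\lesssim L^3T\eps$.
\end{lemma}

\begin{proof}
Rounds with $\omega_t(a_t)\le\eps$ contribute at most $T\eps$. For any other round, let $u$ be the largest element of $\mathcal U$ strictly below $u_t(a_t)$, and give the round the \emph{type} $(u,j_t(u))$. Then $\omega_t(a_t)=u_t(a_t)\le2u$. By minimality of $u_t(a_t)$, the round is added to $\mathcal D_{Q,u}$, where $Q$ is its cube of level $j_t(u)$.

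Fix a type $(u,j)$ and write $h=h_j$. Let $M$ be the number of distinct cells $C_{j,t}$ among the rounds of this type. By Lemma~\ref{lem:conf}, there are $\mathcal O(Mh^{-d}LN_u)$ such rounds. There are $\mathcal O(L^2)$ types, so it suffices to prove
\begin{equation}\label{eq:type}
Mh^{-d}\big(u+\sigma^2/u\big)\lesssim T\eps .
\end{equation}

Call a cell $C$ of level $j'$ \emph{$u$-busy} if $\tau_{j',t}>u$ in some round with $C_{j',t}=C$. Such a cell is visited more than $uT\eps/h_{j'}^{2\nu}$ times. Hence level $j'$ has at most $h_{j'}^{2\nu}/(u\eps)$ of them. If $j\ge1$, each of our $M$ cells has a $u$-busy parent, and a parent has $2^m$ children. If $j=0$, then $M\le1\le1/(u\eps)$. In both cases,
\begin{equation}\label{eq:cells}
M\lesssim\min\{h^{-m},\ h^{2\nu}/(u\eps)\}.
\end{equation}

It follows that $Mh^{-d}u\lesssim h^{2\nu-d}/\eps$. If $\nu>d/2$, the right side is at most $1/\eps\le T\eps$. If $\nu\le d/2$, we use $h\ge h_J\ge\eps^{1/\nu}/2$ to bound it by a constant times $\eps^{1-d/\nu}\le T\eps$. This handles the first term of \eqref{eq:type}. It also handles the second when $u\ge\sigma/2$.

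Now let $u<\sigma/2$. Since $\sigma^2/u\le Tv/\eps$, it remains to show that $vMh^{-d}\lesssim\eps^2$.

\emph{Case $\nu\le d/2$.} By \eqref{eq:cells}, $Mh^{-d}\lesssim h^{2\nu-d}/\eps^2\lesssim\eps^{-d/\nu}$. By \eqref{eq:eps}, $v\le\eps^{2+d/\nu}$.

\emph{Case $\nu>d/2$ and $\ell\ge M_*$.} By \eqref{eq:cells},
\[
Mh^{-d}\lesssim\min\{h^{-m-d},\ h^{2\nu-d}/\eps^2\}\le\eps^{-2(d+m)/(2\nu+m)}.
\]
The last step holds because one entry decreases in $h$, the other increases, and they meet at $h^{2\nu+m}=\eps^2$. By \eqref{eq:eps}, $v\le\eps^{2+2(d+m)/(2\nu+m)}$.

\emph{Intermediate case.} A round of our type has $u_t(a_t)\le2u<\sigma$, yet $a_t$ is not eligible. So the round is not rare, which implies $\tau_{j_*,t}>\eps$. Thus $z_t$ lies in an $\eps$-busy cell of level $j_*$, and there are at most $h_*^{2\nu}/\eps^2\le\ell$ of these. If $j\le j_*$, this gives $M\le\ell$ and $Mh^{-d}\le\ell h_*^{-d}$. If $j>j_*$, then \eqref{eq:cells} gives $Mh^{-d}\lesssim h_*^{2\nu-d}/\eps^2\le\ell h_*^{-d}$. In both cases \eqref{eq:key} completes the proof.
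\end{proof}

\subsection{The pools}

\begin{lemma}[Bounded weights]\label{lem:weights}
In every pass of the pooling loop, $p_t(G^\circ)\ge p_t(G)/2$.
\end{lemma}

\begin{proof}
Let $\pi(a)=p_t(a)/p_t(G)>0$ for $a\in G$. Let $E$ be the span of $\{\Phi(a):a\in G\}$, of dimension $n\le q+1$. The formula $\|\theta\|=\sum_{a\in G}\pi(a)|\theta^\top\Phi(a)|$ defines a norm on $E$. It is the support function of the compact, convex, symmetric set
\[
\mathcal Z=\Big\{\sum_{a\in G}\pi(a)W(a)\Phi(a):\ |W(a)|\le1\text{ for all }a\Big\}.
\]
Choose an Auerbach basis, that is, vectors $\theta_1,\dots,\theta_n\in E$ of norm one whose determinant has the largest absolute value. By Cramer's rule, every $\theta$ with $\|\theta\|\le1$ has coordinates in $[-1,1]$ in this basis. For such $\theta$,
\[
\theta^\top\Phi(a)\le\lambda(a):=\sum_{i=1}^n|\theta_i^\top\Phi(a)|.
\]
By the separation theorem, $\Phi(a)\in\lambda(a)\mathcal Z$. Since $\sum_a\pi(a)\lambda(a)=n$, Markov's inequality shows that $\lambda(a)\le2n$ on a set of $\pi$-measure at least $1/2$. This set is contained in $G^\circ$.
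\end{proof}

Let $\bar r_t=g_t+\E_tZ_t$, and write $\langle p_t,F\rangle=\sum_ap_t(a)F(a)$. The pools, the weights, and the vectors $\mu_t,u_t,g_t,s_t,\omega_t$ are all $\mathcal F_t$-measurable.

\begin{lemma}[Variance and bias]\label{lem:pools}
For all $t$ and $a$,
\begin{equation}\label{eq:var}
|\eta Z_t(a)|\le1,\qquad \eta^2s_t(a)\le1,\qquad \E_tZ_t(a)^2\le s_t(a),\qquad \eta\langle p_t,s_t\rangle\lesssim L^2\eps .
\end{equation}
On the event \eqref{eq:conf}, also
\begin{align}
f_t(a)&\le\bar r_t(a)+\mathcal O\big(\beta(\eps+\Delta_t)\big),\label{eq:bias1}\\
\langle p_t,\bar r_t\rangle&\le\langle p_t,f_t+2\beta\omega_t\rangle+\mathcal O\big(\beta^2\eps+\beta\Delta_t\big).\label{eq:bias2}
\end{align}
\end{lemma}

\begin{proof}
The first three bounds in \eqref{eq:var} follow from $|W_t\rho_t|\le\Gamma$ and $\eta\Gamma\le p_t(G)\le1$ for every pool $G$.

The fourth is trivial unless some action is eligible. In that case the round is rare, so the loop runs on at most $h_*^{-d}$ cubes. Also $\Gamma\ge\sigma\ge\eps\ge T^{-1/2}$ and $\eta\ge1/(2T)$. By Lemma~\ref{lem:weights}, each cube then has $\mathcal O(L)$ pools. The actions assigned to one pool contribute at most $\Gamma^2\lesssim L\sigma^2$ to $\langle p_t,s_t\rangle$. Finally, \eqref{eq:key} and $\eta\le\ell/(T\eps)$ give
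\begin{equation}\label{eq:key2}
\eta\,\sigma^2h_*^{-d}\le2^d\eps .
\end{equation}
This proves the fourth bound.

Now assume \eqref{eq:conf}, and let $a$ be assigned to a pool $G$ in a cube $Q$. Put $\zeta=f_t-\mu_t$ and $\pi=p_t/p_t(G)$. For $a'\in G$, let $\bar\rho(a')=\E_t[\rho_t\mid a_t=a']$. Since $a'$ is eligible, $|\zeta(a')|\le\beta\sigma+\beta\Delta_t$. The noise has conditional mean zero, so
\[
|\bar\rho(a')-\zeta(a')|\le\beta\Delta_t+\E_t\big[(|\xi_t|-\beta\sigma)_+\mid a_t=a'\big]\le\beta\Delta_t+\frac{2\sigma}{\beta}e^{-\beta^2/2}\le\beta\Delta_t+\eps .
\]
By \eqref{eq:localerror}, $\zeta$ is within $\eps+\Delta_t$ of the linear function $(\theta_Q,-1)^\top\Phi$ on $G$. The weights \eqref{eq:weights} reproduce linear functions exactly, so
\[
\Big|\zeta(a)-\sum_{a'\in G}\pi(a')W_t(a,a')\zeta(a')\Big|\le(2q+3)(\eps+\Delta_t).
\]
Since $\E_tZ_t(a)=\sum_{a'\in G}\pi(a')W_t(a,a')\bar\rho(a')$, the last two displays give
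\[
|\bar r_t(a)-f_t(a)|\lesssim\beta(\eps+\Delta_t).
\]
For an unassigned action, \eqref{eq:conf} and $f_t(a)\le1$ give
\[
-\beta\Delta_t\le\bar r_t(a)-f_t(a)\le2\beta u_t(a)+\beta\Delta_t .
\]
This proves \eqref{eq:bias1}. For \eqref{eq:bias2}, it remains to account for actions that are eligible but unassigned. They have $u_t(a)\le\sigma$, and their total probability is below $\eta\Gamma$ in each cube. Their terms $2\beta u_t(a)$ therefore contribute at most $2\beta\sigma\eta\Gamma h_*^{-d}\lesssim\beta^2\eps$, by \eqref{eq:key2}.
\end{proof}

\subsection{The regret}

We can now prove Theorem~\ref{thm:main}. Let $Y_t=\sum_ap_t(a)e^{\eta\hat r_t(a)}$. Since $p_{T+1}(a)\le1$,
\begin{equation}\label{eq:mw}
\eta\sum_t\hat r_t(a)\le\ell+\sum_t\log Y_t\qquad\text{for every }a.
\end{equation}

We have $\eta\le1$ and $|g_t|\le1$. By \eqref{eq:var}, $\eta\hat r_t(a)\le3$ and
\[
\E_t\hat r_t(a)^2\le3\big(1+s_t(a)+\eta^2s_t(a)^2\big)\le3+6s_t(a).
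\]
The inequality $e^y\le1+y+2y^2$ holds for $y\le3$. Hence
\[
\E_tY_t\le1+\eta\langle p_t,\bar r_t\rangle+6\eta^2+13\eta^2\langle p_t,s_t\rangle .
\]
The product $\prod_t(Y_t/\E_tY_t)$ has mean one. By Markov's inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:normalizer}
\sum_t\log Y_t\le\log\frac4\delta+\eta\sum_t\langle p_t,\bar r_t\rangle+6\eta^2T+13\eta^2\sum_t\langle p_t,s_t\rangle .
\end{equation}

Next, $e^y\le1+y+y^2$ for $|y|\le1$. So \eqref{eq:var} gives $\E_te^{-\eta Z_t(a)}\le\exp(-\eta\E_tZ_t(a)+\eta^2s_t(a))$, which means that $\E_te^{\eta(\bar r_t(a)-\hat r_t(a))}\le1$. By Markov's inequality and a union bound over actions, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:comparator}
\eta\sum_t\big(\bar r_t(a)-\hat r_t(a)\big)\le\ell+\log\frac4\delta\qquad\text{for every }a.
\end{equation}

By \eqref{eq:params}, we have $\ell/\eta=\sqrt{T\ell}+T\eps$, $\eta T\le\sqrt{T\ell}$ and $1/\eta\le2T\eps$. Combining \eqref{eq:mw}--\eqref{eq:comparator} with the last bound in \eqref{eq:var} yields
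\begin{equation}\label{eq:surrogate}
\max_a\sum_t\big(\bar r_t(a)-\langle p_t,\bar r_t\rangle\big)\le8\sqrt{T\ell}+\mathcal O(L^2T\eps).
\end{equation}

Finally, $f_t+2\beta\omega_t$ is $\mathcal F_t$-measurable and bounded by $3\beta$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:azuma}
\sum_t\langle p_t,f_t+2\beta\omega_t\rangle\le\sum_t\big(f_t(a_t)+2\beta\omega_t(a_t)\big)+\mathcal O(\beta\sqrt{TL}).
\end{equation}

The events \eqref{eq:conf}, \eqref{eq:normalizer}, \eqref{eq:comparator} and \eqref{eq:azuma} hold together with probability at least $1-\delta$. On their intersection, applying \eqref{eq:bias1}, \eqref{eq:surrogate}, \eqref{eq:bias2} and \eqref{eq:azuma} in turn gives
\[
R(T)\le8\sqrt{T\ell}+\mathcal O\Big(L^2T\eps+\beta\sum_t\Delta_t+\beta\sum_t\omega_t(a_t)\Big).
\]
By \eqref{eq:shortfall} and Lemma~\ref{lem:width}, the second term is $\mathcal O(L^{7/2}T\eps)$. \qed

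\section{Proof of Corollary~\ref{cor:switch}}

By (F1) and the Sobolev embedding, $f$ is H\"older continuous with exponent $\min\{\nu,1/2\}$ and a bounded constant. Hence there is a grid $\mathcal G\subset[0,1]^d$, of size polynomial in $T$, such that rounding an action to $\mathcal G$ changes every reward by at most $1/T$.

Consider the game whose actions are the sequences $a\in\mathcal G^T$ with at most $S-1$ changes. Append the round number to the opponents' profile, and set $x(a,(b,t))=a(t)$, with $\psi$ ignoring $t$. This game has the form \eqref{eq:model}, and its regret is at least $R_S(T)-1$. It has at most $(T|\mathcal G|)^S$ actions, so $\ell\lesssim S\log T$. Since $\kappa\le1/2$, we have $\eps(\ell)\lesssim\sqrt{\log T}\,\eps(S)$. Theorem~\ref{thm:main} gives the claim. \qed

\section{Proof of Corollary~\ref{cor:swap}}

Let $h=1/\lceil T^{1/(2\nu+d)}\rceil$. We play on the grid $\mathcal G=\{0,h,\dots,1\}^d$, which has $K\lesssim h^{-d}$ points. Take $\eps=\eps(\infty)$. Since $\nu\le d/2$, we have $\eps\le3T^{-\nu/(2\nu+d)}$ and no round is rare. If $\eps\ge1$, the claim is trivial.

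Blum and Mansour \cite{blum} give a full-information algorithm whose distributions satisfy
\[
\max_{\phi:\mathcal G\to\mathcal G}\sum_t\sum_ap_t(a)\big(g_t(\phi(a))-g_t(a)\big)=\mathcal O(\sqrt{TK\log K})
\]
for every sequence $g_t\in[-1,1]^K$. We run it on the vectors $g_t$ of \eqref{eq:unassigned}, in place of multiplicative weights. These vectors are $\mathcal F_t$-measurable. By Azuma--Hoeffding and a union bound over the $K^K$ maps, with probability at least $1-\delta/2$,
\[
\max_{\phi:\mathcal G\to\mathcal G}\sum_t\big(g_t(\phi(a_t))-g_t(a_t)\big)=\Ot(\sqrt{TK}).
\]
On the event \eqref{eq:conf}, every $a\in\mathcal G$ satisfies
\[
f_t(a)-f_t(a_t)\le g_t(a)-g_t(a_t)+2\beta\big(\omega_t(a_t)+\Delta_t\big).
\]
By Lemmas~\ref{lem:approx} and~\ref{lem:width}, the swap regret against maps into $\mathcal G$ is therefore $\Ot(\sqrt{TK}+T\eps)$.

It remains to round the target of a swap. For $a\in[0,1]^d$, round each coordinate at random to obtain $X\in\mathcal G$ with $\E X=a$ and $\|X-a\|_\infty\le h$. For every $z$, the reproducing property and (F1) give
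\begin{align*}
|\E f(X,z)-f(a,z)|^2&\lesssim\int_{\mathbb R^D}\big|\E e^{\mathrm i\,\omega^\top(X-a,0)}-1\big|^2\,\|\omega\|^{-2\nu-D}\,d\omega\\
&\lesssim\int_0^\infty\min\{1,h^4y^4\}\,y^{-2\nu-1}\,dy\ \lesssim\ h^{2\nu}.
\end{align*}
The second step uses $\E X=a$, and the last uses $0<\nu<2$. The law of $X$ does not depend on $z$. Thus every swap map is matched, up to $\mathcal O(Th^\nu)$, by a mixture of maps into $\mathcal G$, and hence by one such map. The total is
\[
\Ot\big(\sqrt{Th^{-d}}+T\eps+Th^\nu\big)=\Ot\big(T^{(\nu+d)/(2\nu+d)}\big).
\]
\qed

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:hidden}}

We draw the instance at random, independently of the player. A fixed instance then exists by averaging. The following is the standard argument of \cite{exp3}, extended to small noise.

\begin{lemma}\label{lem:needle}
Partition the actions into $n\ge4$ regions, and choose one region $I$ uniformly at random. Suppose that the mean reward lies in $[0,H]$ on region $I$ and is zero elsewhere, and that the noise is $\mathcal N(0,\sigma^2)$. If $T_0\le\frac n4\max\{1,\sigma^2/H^2\}$, then any player earns at most $HT_0/2$ in expectation over $T_0$ rounds.
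\end{lemma}

\begin{proof}
Let $P_i$ be the law of the play when $I=i$, and let $P_0$ be its law when all means are zero. Let $N_i$ count the rounds spent in region $i$. Then $\E_iN_i\le\E_0N_i+T_0\,\mathrm{TV}(P_0,P_i)$.

The two laws can be coupled to agree until region $i$ is played, so $\mathrm{TV}(P_0,P_i)\le\E_0N_i$. If $\sigma>0$, Pinsker's inequality also gives $\mathrm{TV}(P_0,P_i)\le\frac H{2\sigma}\sqrt{\E_0N_i}$. Since $\sum_i\E_0N_i=T_0$, the average of these distances over $i$ is at most $\min\{T_0/n,\frac H{2\sigma}\sqrt{T_0/n}\}\le1/4$. Hence $\E N_I\le T_0/n+T_0/4\le T_0/2$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
It suffices to obtain each term of the bound from a separate construction.

\emph{The term $\sqrt{TS}$.} Let $f(x,z)=c\,(1+(2x_1-1)(2z_1-1))$, with $c>0$ small enough that $\|f\|_k\le1$. Let the first coordinates of the $z_t$ be independent fair bits. Any player earns $c$ per round in expectation. Split time into $S$ blocks of length at least $\lfloor T/S\rfloor$, and let the comparator choose the better of $x_1=0$ and $x_1=1$ in each block. By Khintchine's inequality, its expected advantage is at least $cS\sqrt{\lfloor T/S\rfloor/2}\ge c\sqrt{TS}/2$. This also covers the term $\sqrt T$.

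\emph{A family of bumps.} Fix a smooth $\chi:\mathbb R^D\to[0,1]$ supported in $[-1/4,1/4]^D$, with $\chi(0)=1$. Take integers $g\ge4$ and $1\le M\le\min\{S,g^m\}$. Partition $[0,1]^d$ and $[0,1]^m$ into boxes of side $1/g$. Let $z^{(1)},\dots,z^{(M)}$ be distinct box centers in $[0,1]^m$. Let $x^{(1)},\dots,x^{(M)}$ be independent uniformly random box centers in $[0,1]^d$. Define
\[
f(x,z)=H\sum_{i=1}^M\chi\big(g(x-x^{(i)}),\,g(z-z^{(i)})\big).
\]
The summands have disjoint supports. So for $n=0$ and $n=\lceil\bar\nu\rceil$, the $H^n(\mathbb R^D)$ norm of $f$ is $\mathcal O(H\sqrt M\,g^{n-D/2})$. By H\"older's inequality on the Fourier side, the same bound holds for $n=\bar\nu$. By (F1), $\|f\|_k\le1$ for $H=c\,g^{-\nu}/\sqrt M$, with a small constant $c\le1$.

The opponents play $z^{(i)}$ during the $i$-th block of $T_0=\lfloor T/M\rfloor$ rounds. In any remaining rounds they play $z=0$, where $f$ vanishes. The comparator plays $x^{(i)}$ in block $i$ and earns $H$ per round. Since $x^{(i)}$ is independent of everything observed before block $i$, Lemma~\ref{lem:needle} applies to each block with $n=g^d$, provided that
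\begin{equation}\label{eq:hard}
T/M\le\tfrac14\,g^d\max\{1,\sigma^2Mg^{2\nu}\}.
\end{equation}
Under this condition,
\[
\E R_S(T)\ge MT_0H/2\gtrsim Tg^{-\nu}/\sqrt M .
\]

\emph{The term $T^{1-\nu/d}$.} Take $M=1$ and $g=\lceil4T^{1/d}\rceil$. Then \eqref{eq:hard} holds and $g\le5T^{1/d}$.

\emph{The noise term.} Let $\sigma>0$. Take $M=\lfloor\min\{S,M_*\}\rfloor$ if $\nu>d/2$, and $M=1$ otherwise. Put $g_0=(vM^2)^{-1/(2\nu+d)}$ and $g=\lceil4g_0\rceil$. Since $1\le M\le M_*$, we have $g_0\ge M_*^{1/m}\ge1$. Hence $M\le g^m$ and $4\le g\le5g_0$. Condition \eqref{eq:hard} holds because $g^{2\nu+d}\ge4/(vM^2)$. The regret is thus at least a constant times
\[
Tg_0^{-\nu}/\sqrt M=T\,v^{\frac\nu{2\nu+d}}M^{\kappa}\gtrsim T\,v^{\frac\nu{2\nu+d}}\min\{S,M_*\}^\kappa .
\]

\emph{Finite action sets.} If $g_0^d>T$, the last display is at most $T^{1-\nu/d}$, and that construction is not needed. So we may always assume $g^d\le5^dT$. Each construction then takes its comparator from a fixed family of at most $(5^dT)^S$ sequences. Choose the construction with the largest bound, and make its sequences the actions, as in the proof of Corollary~\ref{cor:switch}. Duplicate actions until there are $K$. Any algorithm for this game is also an algorithm for the plain game, so the same lower bound holds for $\E R(T)$. \qed

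\paragraph{Proof of Proposition~\ref{prop:hidden}.}
Let $s^2=1/(16\log(2T))$ and $g=\lceil4(T/s^2)^{1/(2\nu'+d)}\rceil$. Let $x^*$ be the center of a uniformly random box of side $1/g$ in $[0,1]^d$. Define
\[
f(x,z)=c\,z_1+H\chi\big(g(x-x^*),0\big),\qquad H=c\,g^{-\nu'}.
\]
Multiply the second term by a fixed smooth cutoff in $z$ that equals one on $[0,1]^m$. The interpolation argument above then bounds its $H^{\bar\nu}$ norm by $\mathcal O(Hg^{\bar\nu-d/2})=\mathcal O(c)$. Thus $\|f\|_k\le1$ for a small constant $c$.

The opponents draw the first coordinate of each $z_t$ independently from $\mathcal N(1/2,s^2)$ and clip it to $[0,1]$. The probability that clipping ever occurs is at most $2Te^{-1/(8s^2)}=1/(2T)$. Without clipping, a player who does not see $z_t$ observes the bump, plus the constant $c/2$, plus Gaussian noise of standard deviation $cs$. Lemma~\ref{lem:needle} applies with $n=g^d$ and $T_0=T$, because $T\le g^{2\nu'+d}s^2/4$.

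The term $cz_1$ cancels in the regret against $x^*$, which lies in $[0,TH]$. Clipping therefore changes its expectation by at most $H/2$. Hence
\[
\E R(T)\ge\frac{(T-1)H}{2}\gtrsim T\,(T\log T)^{-\frac{\nu'}{2\nu'+d}}\ge T^{\frac{\nu'+d}{2\nu'+d}}\big/\sqrt{\log T}.
\]
\qed

\end{document}
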